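# An Unknown Covariance Matrix Costs $p$ Observations: Minimax Risk Ratios on Sets of Small Effective Dimension When $p/n\to\gamma<1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of the mean of $X\sim N_p(\theta,\Sigma)$ under Mahalanobis loss. The mean lies in a given set $\Theta$, and $\Sigma$ is completely unknown and estimated by an independent Wishart matrix with $n$ degrees of freedom. We suppose that $n\to\infty$, that $p/n\to\gamma<1$, and that the effective dimension of $\Theta$, a squared Gaussian width, is $o(n)$. The set is otherwise arbitrary. We give matching upper and lower bounds: up to arbitrarily small relative errors in the risk and the noise level, and explicit remainders, the minimax risk is that of the problem with known covariance matrix $n\Sigma/(n-p)$. For a nonzero cone satisfying the dimension condition uniformly in $\Sigma$, the best ratio to the known-covariance minimax risk attainable for all $\Sigma$ at once tends to $1/(1-\gamma)$. The dimension condition always holds if $\gamma=0$, and it cannot be dropped if $\gamma>0$.

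**Keywords:** Minimax Risk, Risk Ratio, Unknown Covariance Matrix, Wishart Distribution, Gaussian Width

## Introduction

It has been known since Stein (1956) and James and Stein (1961) that, for $p\ge3$, the estimator $X$ of the mean of $N_p(\theta,\sigma^2I_p)$ can be improved, even when $\sigma^2$ must be estimated. Limits of risk ratios measure what the estimation of the noise level costs.

Casella and Hwang (1982) took $\sigma^2$ known. They showed that if $\|\theta\|^2/(p\sigma^2)\to c$, the risk of the James-Stein estimator divided by that of $X$ tends to $c/(1+c)$.

Benmansour and Hamdaoui (2011) found the same limit when $\sigma^2$ is estimated by a $\sigma^2\chi^2_n$ variable and $n,p\to\infty$. Hamdaoui and Mezouar (2017) obtained it for a class of shrinkage estimators, with no relation imposed between $n$ and $p$. By Pinsker (1980), $c/(1+c)$ is also the limiting minimax risk ratio on the corresponding ball when the variance is known. Thus, on a ball, an unknown scalar variance is asymptotically free.

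For general convex sets, Neykov (2022) determined the minimax risk up to constant factors. Unknown variances are treated by Giraud et al. (2012) and Baraud et al. (2014), and for sparse vectors by Bandyopadhyay and Ghosh (2026). When the whole covariance matrix is unknown, much of the work concerns domination of $X$ (James and Stein, 1961; Chételat and Wells, 2012).

Rao (1967) computed an exact cost for a linear constraint. If the mean lies in a subspace of dimension $q$, generalized least squares with an estimated covariance matrix has its risk multiplied by

$$\frac{n-1}{n-p+q-1}.\tag{1.1}$$

Reed et al. (1974) found the corresponding loss for adaptive filters.

In this study we ask for the exact cost when the covariance matrix is unknown and the constraint is not linear. We observe independent

$$X\sim N_p(\theta,\Sigma),\qquad S\sim W_p(n,\Sigma),$$

where $\Sigma$ is positive definite and $\theta$ belongs to a nonempty set $\Theta\subset\mathbb R^p$. We write $\|x\|_A^2=x^\top Ax$ and use the risk

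$$R(\delta,\theta,\Sigma)=E\|\delta(X,S)-\theta\|^2_{\Sigma^{-1}}.$$

The benchmark is the minimax risk when $\Sigma$ is known and the noise covariance is multiplied by $t$:

$$B_t(\Sigma)=\inf_\delta\sup_{\theta\in\Theta}E\|\delta(Y)-\theta\|^2_{\Sigma^{-1}},\qquad Y\sim N_p(\theta,t\Sigma).\tag{1.2}$$

Let $w(T)=E\sup_{x\in T}g^\top x$, with $g\sim N_p(0,I)$. The effective dimension of $\Theta$ at resolution $\rho\ge0$ is

$$D(\Sigma,\rho)=w(T)^2,\qquad T=\left\{\frac{\Sigma^{-1/2}d}{(\|d\|^2_{\Sigma^{-1}}+\rho^2)^{1/2}}:\ d\in\Theta-\Theta\right\},\tag{1.3}$$

with $0/0=0$. Always $D\le p$. For $s$-sparse vectors, $D\le12s\log(ep/s)$ for every $\Sigma$.

We show that, when $p/n$ is bounded away from 1 from below and $D$ is small compared with $n$, the attainable risk is essentially $B_\kappa(\Sigma)$, where

$$\kappa=\frac n{n-p}.$$

If $(X,S)$ comes from a sample of size $n+1$, this means that ignorance of $\Sigma$ is asymptotically equivalent to discarding $p$ observations. To our knowledge, this was not known for general nonlinear sets. The result applies even when neither the value of $B_t$ nor a minimax estimator is known.

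There are two difficulties. When $p/n\to\gamma>0$, the matrix $S/n$ is not consistent in operator norm. Also, no regularity of minimax estimators is available to justify substituting an estimate for $\Sigma$. We overcome both with a dimension-free stability theorem for Bayes risks, which involves only the distances between points of $\Theta$.

In Section 2 we collect the tools. In Section 3 we prove the stability theorem, the upper and lower bounds, and the limits of risk ratios. We then show on a ball that the dimension condition is needed. We end with some numerical values.

## Preliminaries

We write $\mu(f)=\int f\,d\mu$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The quantities $R$, $B_t$ and $D$ are unchanged by an invertible linear change of coordinates.

We say that a positive semidefinite matrix $A$ is *$(\tau,\rho)$-close* to $M$ if

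$$\big|\|d\|_A^2-\|d\|_M^2\big|\le\tau(\|d\|_M^2+\rho^2)\quad\text{for all }d\in\Theta-\Theta.\tag{2.1}$$

Let $\pi$ be a finitely supported prior on $\Theta$ and let $K$ be positive semidefinite. We denote by $r_t(\pi,K)$ the Bayes risk, for the loss $\|\delta-\theta\|_K^2$, when $K^{1/2}\theta+\sqrt t\,g$ is observed. It is nondecreasing in $t$, since noise can be added to the observation.

We recall the splitting device of Nemirovski (2000). If $X\sim N_p(\theta,\Sigma)$ and $U\sim N_p(0,\Sigma)$ are independent, then

$$Y_1=X+\sqrt\eta\,U,\qquad Y_2=X-U/\sqrt\eta\tag{2.2}$$

are independent, with mean $\theta$ and covariance matrices $(1+\eta)\Sigma$ and $(1+\eta)\Sigma/\eta$.

We use four standard facts (Vershynin, 2018, Chapters 5 and 7-9). Here $C$ is an absolute constant, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, and $T$ is a subset of the unit ball containing $0$.

- **(F1)** The singular values of an $N\times p$ standard Gaussian matrix, $N\ge p$, lie within $\sqrt p+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.
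- **(F2)** A centered $a$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^k$ has sub-Gaussian norm at most $Ca/\sqrt k$.
- **(F3)** If a continuous process satisfies $\zeta(0)=0$ and $\|\zeta(x)-\zeta(y)\|_{\psi_2}\le a\|x-y\|$, then $\sup_T|\zeta|\le Ca(w(T)+u)$ with probability at least $1-2e^{-u^2}$.
- **(F4)** If $G$ is an $m\times p$ standard Gaussian matrix and $T$ is symmetric, then $E\sup_{x\in T}\big|\|Gx\|-\sqrt m\|x\|\big|\le Cw(T)$.

The first lemma is a variant of the Sudakov-Fernique inequality, proved by the interpolation in Chatterjee (2005).

### Lemma 2.1

*Let $(G_x)$ and $(\tilde G_x)$ be centered Gaussian vectors with the same finite index set. Let $f_x\in\mathbb R$ and $a_x\ge0$. If*

$$E(G_x-G_y)^2\le E(\tilde G_x-\tilde G_y)^2+a_x+a_y\quad\text{for }x\ne y,$$

*then*

$$E\log\sum_xe^{f_x+G_x}\le E\log\sum_xe^{f_x+a_x/2+\tilde G_x}.$$

**Proof:** Take the two vectors independent, and suppose first that $a=0$. Put $h_x=f_x+\sqrt u\,\tilde G_x+\sqrt{1-u}\,G_x$ and $\omega_x=e^{h_x}/\sum_ye^{h_y}$. Gaussian integration by parts gives

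$$\frac d{du}E\log\sum_xe^{h_x}=\frac14\sum_{x,y}E(\omega_x\omega_y)\big[E(\tilde G_x-\tilde G_y)^2-E(G_x-G_y)^2\big]\ge0 .$$

In general, add independent $N(0,a_x)$ variables to the $\tilde G_x$ and apply the first case. Then integrate these variables out by Jensen's inequality. ∎

The second lemma is a form of the classical minimax theorem.

### Lemma 2.2

*Let $(P_a)$ be a family of laws with positive densities on a Euclidean space. Let $\theta_a\in\mathbb R^p$ and $b_a\in\mathbb R$, let $L_a$ be positive definite, and put $R_a(\delta)=E_a\|\delta-\theta_a\|^2_{L_a}$. Suppose that for every finitely supported probability $\mu$, some $\delta$ satisfies $\int R_a(\delta)\,d\mu\le\int b_a\,d\mu$. Then one estimator satisfies $R_a(\delta)\le b_a$ for all $a$.*

**Proof:** For a finite subfamily, the vectors lying above some risk vector form a convex set. By separation, for every $\alpha>0$ some estimator has $R_a\le b_a+\alpha$ on this subfamily.

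Fix $a_0$. The sets $\{\delta\in L^2(P_{a_0}):R_a(\delta)\le b_a+\alpha\}$ are convex, and closed by Fatou's lemma. They are therefore weakly closed, and those with $a=a_0$ are weakly compact. Their finite intersections are nonempty, so they have a common point. ∎

In particular,

$$B_t(\Sigma)=\sup_\pi r_t(\pi,\Sigma^{-1}),\tag{2.3}$$

the supremum being over finitely supported priors on $\Theta$.

The third lemma makes the calculation of Reed et al. (1974) uniform over a set of directions. The treatment of increments follows Schechtman (2006).

### Lemma 2.3

*For $\varepsilon,\tau\in(0,1)$ there is $c_0>0$ with the following property. Let $p\le(1-\varepsilon)n$, $W\sim W_p(n-1,I)$ and $M_0=(n-p)W^{-1}$. Let $T$ be a subset of the unit ball containing $0$, with $w(T)^2+1\le c_0n$. Then, with probability at least $1-e^{-c_0n}$, we have $\|M_0\|\le16/\varepsilon^2$ and, for all $x\in T$,*

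$$\big|x^\top M_0x-\|x\|^2\big|\le\tau,\qquad\big|\kappa^{-1}x^\top M_0^2x-\|x\|^2\big|\le\tau.$$

**Proof:** Note that $n\ge1/c_0$ is as large as we wish. Each event excluded below has probability exponentially small in $n$, at a rate depending only on $\varepsilon$ and $\tau$.

By (F1), the least eigenvalue of $W$ is at least $\varepsilon^2n/16$, which bounds $\|M_0\|$. If $p\le\alpha n$, with $\alpha=\alpha(\tau)$ small, (F1) also shows that $M_0$ and $M_0^2/\kappa$ are within $\tau$ of $I$ in operator norm. So assume $p>\alpha n$.

Let $A$ be $M_0^{1/2}$ or $M_0/\sqrt\kappa$. Partitioning $W$ gives $W^{-1}e_1=(W^{-1})_{11}(1,-W_{22}^{-1}W_{21})$. Given $W_{22}$, the vector $W_{22}^{-1}W_{21}$ is $N(0,W_{22}^{-1})$. Hence

$$e_1^\top M_0e_1\sim\frac{n-p}{\chi^2_{n-p}},\qquad\frac{e_1^\top M_0^2e_1}{(e_1^\top M_0e_1)^2}\sim1+\frac{\chi^2_{p-1}}{\chi^2_{n-p+1}},$$

where the last two chi-square variables are independent. Chi-square tail bounds give $\big|\|Ae_1\|-1\big|\le\tau/12$.

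The law of $A$ is invariant under orthogonal conjugation. We may therefore replace the process $\|Ax\|$ by $\|AOx\|$, where $O$ is an independent uniform orthogonal matrix. Condition on $A$, with $\|A\|\le16/\varepsilon^2$, and put

$$b=E_O\|AOe_1\|,\qquad\zeta(x)=\|AOx\|-b\|x\|.$$

We claim that

$$\|\zeta(x)-\zeta(y)\|_{\psi_2}\le C\|A\|\,\|x-y\|/\sqrt p .$$

If $\|x\|=\|y\|$, condition on $O(x+y)$. Then $O(x-y)$ is uniform on a sphere in its orthogonal complement. The increment is an odd $\|A\|$-Lipschitz function of $O(x-y)$, so (F2) applies.

If $\|x\|>\|y\|$, insert $y^*=\|y\|x/\|x\|$. We have $\|y^*-y\|\le\|x-y\|$, and (F2) applies to $\zeta(x)-\zeta(y^*)=(\|x\|-\|y\|)\zeta(x/\|x\|)$. This proves the claim.

Apply (F3) to $T\cup\{e_1\}$, with $u$ a small multiple of $\sqrt n$. For $c_0$ small, it gives $|\zeta|\le\tau/12$ on this set. Hence $|b-1|\le\tau/6$, and $\big|\|AOx\|-\|x\|\big|\le\tau/4$ on $T$. The bound for the squares follows. ∎

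## Main Results

### Stability of Bayes Risks

In the following theorem, $M$ is the weight matrix used by the statistician, $\Gamma$ describes the actual noise, $L$ is the loss and $K$ is a reference model. These matrices need to agree only on $\Theta-\Theta$, and only approximately.

The estimator draws several points from a tempered posterior and averages them, as in Maurey's empirical method. It then reweights these averages with a second observation. That second stage is exponential weighting (Catoni, 2004; Leung and Barron, 2006), with a criterion similar to that of Dai et al. (2012). The main step is to compare the first stage with an exact posterior, by using Lemma 2.1 in both directions.

### Theorem 3.1

*For every $\varepsilon\in(0,1)$ there are $\eta,\tau\in(0,\varepsilon)$ with the following property.*

*Let $M$ be positive definite, $K$ positive semidefinite and $t>0$. Let $(\theta_0,\Gamma,L,\rho)$ be random with finitely many values, where $\theta_0\in\Theta$ has law $\pi$ and $K,\Gamma,L$ are always $(\tau,\rho)$-close to $M$. Given these values, let $Y_1,Y_2$ be independent normal vectors with mean $\theta_0$ and*

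$$\operatorname{Cov}(MY_1)=t\Gamma,\qquad\operatorname{Cov}(MY_2)=t\Gamma/\eta .$$

*Then there is an estimator $\delta(Y_1,Y_2)$, depending only on $\pi,M,t,\varepsilon$, such that*

$$E\|\delta-\theta_0\|_L^2\le(1+\varepsilon)\,r_{(1+\varepsilon)t}(\pi,K)+\varepsilon E\rho^2.\tag{3.1}$$

**Proof:** Dividing $M,K,\Gamma,L,\rho^2$ by $t$, we may take $t=1$. For an integer $J\ge10$, set

$$\eta=\frac1J,\qquad\tau=\eta^5,\qquad b=\frac{1-\tau}{(1+\tau)^2},\qquad s=\frac b{1+\tau}.$$

Define the tempered posterior

$$\pi_1(\theta)\propto\pi(\theta)\exp\{-b\|Y_1-\theta\|_M^2/2\}$$

and let $\mu=\pi_1^{\otimes J}$. For $x=(x_1,\dots,x_J)$ with average $\bar x$, define the probability

$$\nu(x)\propto\mu(x)\exp\Big\{-\eta^2\Big[(1-\eta)\|Y_2-\bar x\|_M^2+\frac\eta J\sum_j\|Y_2-x_j\|_M^2\Big]\Big\}.$$

The estimator is $\delta=\nu(\bar x)$.

Until the last step, we condition on $(\theta_0,\Gamma,L,\rho)$. Write $d_j=x_j-\theta_0$, $\bar d=\bar x-\theta_0$, and

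$$q(x)=\frac1J\sum_j\|d_j\|_M^2+\rho^2,\qquad\ell(x)=(1-\eta)\|\bar d\|_M^2+\eta q(x).$$

Then $\|\bar d\|_M^2\le\ell\le q\le\ell/\eta$.

Let $A$ be one of $K,\Gamma,L$. For $d,e\in\Theta-\theta_0$, apply (2.1) to $d$, $e$ and $d-e$. Polarization gives

$$|d^\top(A-M)e|\le\tfrac32\tau(\|d\|_M^2+\|e\|_M^2+\rho^2).$$

Averaging, we obtain

$$\big|\|\bar d\|_A^2-\|\bar d\|_M^2\big|\le3\tau q(x),\qquad\big|\|\bar x-\bar y\|_A^2-\|\bar x-\bar y\|_M^2\big|\le6\tau\big(q(x)+q(y)\big).\tag{3.2}$$

*Step 1: the second observation.* Put $\zeta(x)=2\bar d^\top M(Y_2-\theta_0)$. It is centered Gaussian with variance $4\|\bar d\|_\Gamma^2/\eta$, and $\nu\propto\mu\,e^{\eta^2(\zeta-\ell)}$. The inequality $\nu(f)\le\log\nu(e^f)$ gives

$$\nu\big(\eta^2\ell-2\eta^3\|\bar d\|_\Gamma^2\big)\le\log\mu\big(e^{\eta^2\zeta-2\eta^3\|\bar d\|_\Gamma^2}\big)-\log\mu\big(e^{\eta^2(\zeta-\ell)}\big).$$

Take expectations over $Y_2$. The first logarithm has expectation at most zero, by Jensen's inequality. The second is convex in $\zeta$, so its expectation is at least its value at $\zeta=0$. Thus

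$$E\,\nu\big(\ell-2\eta\|\bar d\|_\Gamma^2\big)\le-\eta^{-2}E\log\mu(e^{-\eta^2\ell}).\tag{3.3}$$

For $d=\theta-\theta_0$, put

$$H(\theta)=b\,d^\top M(Y_1-\theta_0)-\frac b2\|d\|_M^2,\qquad H_0(\theta)=\sqrt s\,d^\top K^{1/2}g-\frac s2\|d\|_K^2 .$$

Then

$$\log\mu(e^{-\eta^2\ell})=\log\pi^{\otimes J}\big(e^{\sum_jH(x_j)-\eta^2\ell}\big)-J\log\pi(e^H).\tag{3.4}$$

Also, $\pi_0\propto\pi e^{H_0}$ is the exact posterior for the reference observation $K^{1/2}\theta_0+g/\sqrt s$.

*Step 2: the last term of (3.4).* We have $b^2(1+\tau)=s(1-\tau)$ and $s(1+\tau)=b$. Hence, for $u\in\Theta-\Theta$,

$$b^2\|u\|_\Gamma^2\le s\|u\|_K^2+2\tau\rho^2,\qquad s\|u\|_K^2\le b\|u\|_M^2+\tau\rho^2 .$$

Lemma 2.1, with $a\equiv\tau\rho^2$, yields

$$E\log\pi(e^H)\le E\log\pi(e^{H_0})+\tau\rho^2.\tag{3.5}$$

*Step 3: the first term of (3.4).* We have $0\le s-b^2\le2\tau$ and $\|\bar x-\bar y\|_M^2\le2(q(x)+q(y))$. By (3.2),

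$$J^2s\|\bar x-\bar y\|_K^2\le J^2b^2\|\bar x-\bar y\|_\Gamma^2+16\tau J^2\big(q(x)+q(y)\big).$$

This compares the increments of the Gaussian parts of $\sum_jH_0(x_j)$ and $\sum_jH(x_j)$. For the deterministic parts, (2.1) gives

$$\frac12\sum_j\big(b\|d_j\|_M^2-s\|d_j\|_K^2\big)\le\tau Jq(x).$$

Apply Lemma 2.1 on $J$-tuples with $a_x=16\tau J^2q(x)$, and then Jensen's inequality:

$$\begin{aligned}E\log\pi^{\otimes J}\big(e^{\sum_jH(x_j)-\eta^2\ell}\big)&\ge E\log\pi^{\otimes J}\big(e^{\sum_jH_0(x_j)-\eta^2\ell-9\tau J^2q}\big)\\&\ge J\,E\log\pi(e^{H_0})-E\,\pi_0^{\otimes J}(\eta^2\ell+9\tau J^2q).\end{aligned}\tag{3.6}$$

*Step 4: conclusion.* Since $\tau J^2=\eta^3$ and $\rho^2\le q$, formulas (3.3)-(3.6) give

$$E\,\nu\big(\ell-2\eta\|\bar d\|_\Gamma^2\big)\le E\,\pi_0^{\otimes J}(\ell+10\eta q).$$

By (3.2), both $\|\bar d\|_\Gamma^2$ and $\|\bar d\|_L^2$ are at most $(1+\eta)\ell$. The left side is therefore at least $(1-4\eta)E\|\delta-\theta_0\|_L^2$. On the right side, (3.2) and (2.1) give

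$$\ell+10\eta q\le\|\bar d\|_K^2+12\eta q\le\|\bar d\|_K^2+24\eta\Big(\frac1J\sum_j\|d_j\|_K^2+\rho^2\Big).$$

Now average over $(\theta_0,\Gamma,L,\rho)$. Given the reference observation, $\theta_0,x_1,\dots,x_J$ are independent with law $\pi_0$. With $r=r_{1/s}(\pi,K)$, this gives $E\|\bar d\|_K^2=(1+\eta)r$ and $E\|d_j\|_K^2=2r$. Hence

$$(1-4\eta)E\|\delta-\theta_0\|_L^2\le(1+49\eta)r+24\eta E\rho^2 .$$

Taking $J$ large enough, depending only on $\varepsilon$, proves (3.1). ∎

### Corollary 3.2

*With $\varepsilon,\tau$ as in Theorem 3.1, let $K$ be $(\tau,\rho)$-close to a positive definite matrix $M$. Then, for all $\pi$ and $t$,*

$$r_t(\pi,M)\le(1+\varepsilon)\,r_{(1+\varepsilon)^2t}(\pi,K)+\varepsilon\rho^2 .$$

**Proof:** Split an observation from $N_p(\theta,tM^{-1})$ by (2.2), using a simulated $U$. Apply Theorem 3.1 with $\Gamma=L=M$ and with $(1+\eta)t$ in place of $t$. ∎

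### Bounds of the Minimax Risk

We return to the observation of $(X,S)$.

### Theorem 3.3

*For every $\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. If $p\le(1-\varepsilon)n$, then for every nonempty $\Theta\subset\mathbb R^p$ there is an estimator $\delta^*(X,S)$ such that*

$$\sup_{\theta\in\Theta}R(\delta^*,\theta,\Sigma)\le(1+\varepsilon)B_{(1+\varepsilon)\kappa}(\Sigma)+\varepsilon\rho^2+e^{-c_0n}\tag{3.7}$$

*simultaneously for all $\Sigma$ and $\rho\ge0$ satisfying $D(\Sigma,\rho)+1\le c_0n$.*

**Proof:** Let $\eta,\tau$ be given by Theorem 3.1 for $\varepsilon_1=\varepsilon/8$. We may suppose that we observe independent $U_1,\dots,U_n\sim N_p(0,\Sigma)$ with $S=\sum_iU_iU_i^\top$. Indeed, by sufficiency, conditioning on $(X,S)$ at the end gives an estimator with no larger risk.

*Step 1: a fixed weight matrix.* Fix a positive definite $M$. Consider all triples $(\theta,\Sigma,\rho)$ such that $\theta\in\Theta$ and

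$$\Sigma^{-1}\ \text{and}\ \kappa^{-1}M\Sigma M\ \text{are }(\tau,\rho)\text{-close to }M.\tag{3.8}$$

Form $Y_1,Y_2$ from $(X,U_n)$ by (2.2). Theorem 3.1 applies to every finitely supported prior on these triples, with

$$t=(1+\eta)\kappa,\qquad\Gamma=\kappa^{-1}M\Sigma M,\qquad L=\Sigma^{-1},\qquad K=M.$$

By Lemma 2.2, a single estimator $\delta_M(X,U_n)$ has, at every such triple, risk at most

$$(1+\varepsilon_1)B_{(1+\varepsilon_1)^2\kappa}(M^{-1})+\varepsilon_1\rho^2 .$$

If there is no such triple, take $\delta_M=X$. By Corollary 3.2 with $K=\Sigma^{-1}$, and by (2.3), the last display is at most

$$(1+\varepsilon_1)^2B_{(1+\varepsilon_1)^4\kappa}(\Sigma)+3\varepsilon_1\rho^2\le(1+\varepsilon)B_{(1+\varepsilon)\kappa}(\Sigma)+\varepsilon\rho^2.\tag{3.9}$$

*Step 2: the estimator.* Put $W=\sum_{i<n}U_iU_i^\top$ and $M_0=(n-p)W^{-1}$. Let $\tau_1>0$ be small, depending only on $\varepsilon$. Let $M$ be the first matrix, in a fixed enumeration of the rational positive definite matrices, such that

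$$(1-\tau_1)M_0\preceq M\preceq(1+\tau_1)M_0 .$$

This discretization only serves to ensure measurability. Put $\delta_1=\delta_M(X,U_n)$ and

$$\delta_2=\begin{cases}\delta_1&\text{if }\|\delta_1-X\|_{M_0}^2\le256n/\varepsilon^2,\\X&\text{otherwise.}\end{cases}$$

We take $\delta^*=E(\delta_2\mid X,S)$.

*Step 3: its risk.* Fix $\Sigma,\rho$ as in the statement, and use coordinates in which $\Sigma=I$. Let $\mathcal E$ be the event of Lemma 2.3 for the set (1.3) and the tolerance $\tau_1$.

On $\mathcal E$ we have $\|M-M_0\|\le16\tau_1/\varepsilon^2$. For $\tau_1$ small, the quadratic forms of $I$, $M$ and $M^2/\kappa$ therefore differ on $T$ by at most $\tau/2$. Thus, for $A=I$ or $A=M^2/\kappa$, and $d\in\Theta-\Theta$,

$$\big|\|d\|_A^2-\|d\|_M^2\big|\le\frac\tau2(\|d\|^2+\rho^2)\le\tau(\|d\|_M^2+\rho^2).$$

This is (3.8). Since $W$ is independent of $(X,U_n)$, the risk of $\delta_1$ given $W$ is bounded by (3.9) on $\mathcal E$.

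If $\delta_2\ne\delta_1$ on $\mathcal E$, then $\|\delta_1-X\|>4\sqrt n$. Hence, on $\mathcal E$,

$$\|\delta_2-\theta\|^2\le\|\delta_1-\theta\|^2+\|X-\theta\|^2\,\mathbf 1\{\|X-\theta\|>2\sqrt n\}.$$

The last term has expectation exponentially small in $n$.

Finally, $\|\delta_2-X\|^2\le256\varepsilon^{-3}\operatorname{tr}W$ always. By the Cauchy-Schwarz inequality, the complement of $\mathcal E$ contributes at most $C\varepsilon^{-3}n^2P(\mathcal E^c)^{1/2}$ to the risk. Since $n\ge1/c_0$, decreasing $c_0$ gives (3.7). ∎

The next theorem gives the converse for each set and each geometry satisfying the dimension condition. The proof reduces the problem to a regression with about $p$ nuisance covariates. It then uses a Gaussian prior on their coefficients, as in lower bounds for least squares (see Mourtada, 2022).

### Theorem 3.4

*For every $\varepsilon\in(0,1)$ there is $c_0>0$ with the following property. Suppose that $p\le(1-\varepsilon)n$ and $D(\Sigma_0,\rho)+1\le c_0n$. Let $\mathcal N$ be the class of $\Sigma$ such that $\Sigma^{-1}$ is $(\varepsilon,\rho)$-close to $\Sigma_0^{-1}$ and $D(\Sigma,\rho)\le\varepsilon n$. Then every estimator $\delta(X,S)$ satisfies*

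$$\sup_{\Sigma\in\mathcal N}\sup_{\theta\in\Theta}R(\delta,\theta,\Sigma)\ge(1-\varepsilon)B_{(1-\varepsilon)\kappa}(\Sigma_0)-\varepsilon\rho^2-e^{-c_0n}.\tag{3.10}$$

**Proof:** We may take $\Sigma_0=I$ and $c_0\le\varepsilon$, so that $I\in\mathcal N$. Let $\Lambda$ be the left side of (3.10), which we may suppose finite. If $p\le\varepsilon n$, then $(1-\varepsilon)\kappa\le1$, and $\Lambda\ge B_1(I)$ proves the claim. Assume $p>\varepsilon n$.

*Step 1: a family of covariance matrices.* Let $\tau$ be given by Theorem 3.1 for $\varepsilon/8$, and put $m=\lfloor\varepsilon^3n/256\rfloor<p$. For $c_0$ small, (F4) provides an $m\times p$ matrix $A$ of rank $m$ such that $K=A^\top A$ is $(\tau/2,\rho)$-close to $I$.

Let the rows of $Q$ be an orthonormal basis of $\ker A$. For an $m\times(p-m)$ matrix $\beta$ and $h>0$, define

$$F=\begin{pmatrix}A-h\beta Q\\hQ\end{pmatrix},\qquad\Sigma_{\beta,h}=(F^\top F)^{-1}.$$

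For fixed $\beta$, we have $F^\top F\to K$ as $h\to0$. So $F^\top F$ is eventually $(\tau,\rho)$-close to $I$.

Up to a rotation, the set (1.3) for $\Sigma_{\beta,h}$ consists of the vectors $Fd/(\|Fd\|^2+\rho^2)^{1/2}$. For small $h$, their last $p-m$ coordinates have norm at most $2h$. The width of this set is thus at most $\sqrt m+2h\sqrt p$. Hence, for each $\beta$, we have $\Sigma_{\beta,h}\in\mathcal N$ for all small $h$.

*Step 2: the limit model.* Put $U_0=X$ and regard $\delta$ as a function of $V_i=AU_i$ and $Z_i=hQU_i$, for $0\le i\le n$. As $h\to0$, the positive density of these variables converges locally uniformly to that of the model

$$V_0=A\theta+\beta Z_0+\xi_0,\qquad V_i=\beta Z_i+\xi_i\quad(1\le i\le n),\tag{3.11}$$

in which all $Z_i$ and $\xi_i$ are independent standard normal vectors.

With $a_h=A\delta$ and $z_h=hQ\delta$, the loss is

$$\|a_h-\beta z_h-A\theta+h\beta Q\theta\|^2+\|z_h-hQ\theta\|^2 .$$

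The risk bound at $\beta=0$ shows that $(a_h,z_h)$ is bounded in $L^2$ on each ball of the sample space as $h\to0$. A subsequence converges weakly on all balls to some $(a,z)$. Weak lower semicontinuity, followed by monotone convergence, gives in the model (3.11)

$$E_{\theta,\beta}\big(\|a-\beta z-A\theta\|^2+\|z\|^2\big)\le\Lambda\quad\text{for all }\theta\in\Theta\text{ and all }\beta.\tag{3.12}$$

*Step 3: a Bayes risk.* Let $\theta$ have a finitely supported prior $\pi$. Independently, let $\beta$ have independent $N(0,1)$ entries. Put

$$\Omega=I+\sum_{i=1}^nZ_iZ_i^\top,\qquad t=1+Z_0^\top\Omega^{-1}Z_0,\qquad u=\Omega^{-1}Z_0/t .$$

Given all the data except $V_0$, the matrix $\beta$ is independent of $\theta$. Its rows are independent and normal with covariance $\Omega^{-1}$; call its mean $\hat\beta$. Therefore $Y=V_0-\hat\beta Z_0$ is an observation of $A\theta$ with noise $N_m(0,tI)$, and

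$$E(\beta\mid\theta,\text{data})=\hat\beta+(Y-A\theta)u^\top .$$

Let $v$ be the trace of the posterior covariance matrix of $A\theta$. Conditioning first on $\theta$, we find that the posterior expected loss in (3.12) is at least

$$(1-u^\top z)^2v+\|z\|^2\ge\frac v{1+\|u\|^2v}\ge\frac{v-(v-2tm)_+}{1+2m\|\Omega^{-1}\|}.\tag{3.13}$$

The last inequality uses $t\|u\|^2\le\|\Omega^{-1}\|$.

Write $Z=(Z_0,\dots,Z_n)$. Then $E(v\mid Z)=r_t(\pi,K)$. Since $v\le E(\|Y-A\theta\|^2\mid\text{data})$, Jensen's inequality gives

$$E\big((v-2tm)_+\mid Z\big)\le tE(\chi_m^2-2m)_+\le4tEe^{(\chi^2_m-2m)/4}\le4te^{-m/8}.$$

We also have

$$Z_0^\top(\Omega-I)^{-1}Z_0\sim\chi^2_{p-m}/\chi^2_{n-p+m+1}.$$

By (F1) and chi-square tail bounds, for $n$ large the following hold together with probability at least $1-\varepsilon/8$:

$$\Omega-I\succeq\frac{\varepsilon^2n}{16}I,\qquad(1-\varepsilon/2)\kappa\le t\le2\kappa .$$

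On this event, $2m\|\Omega^{-1}\|\le\varepsilon/8$. It follows from (3.12) and (3.13) that

$$\Lambda\ge\frac{1-\varepsilon/8}{1+\varepsilon/8}\,r_{(1-\varepsilon/2)\kappa}(\pi,K)-8\kappa e^{-m/8}.$$

Corollary 3.2, with $\varepsilon/8$ and $M=I$, gives

$$r_{(1-\varepsilon)\kappa}(\pi,I)\le(1+\varepsilon/8)\,r_{(1-\varepsilon/2)\kappa}(\pi,K)+\varepsilon\rho^2/8 .$$

Combine these two inequalities and take the supremum over $\pi$ by (2.3). Decreasing $c_0$ gives (3.10). ∎

### Limit of Risk Ratios

If $\Theta$ is star-shaped, it contains its contractions about its center. Rescaling therefore gives

$$B_t\le B_{t'}\le(t'/t)B_t\qquad(t\le t').\tag{3.14}$$

If $\Theta$ is a nonzero cone containing $0$, not necessarily convex, then $B_t=tB_1$. Moreover $B_1\ge1$, because $\Theta$ contains a half-line. In what follows, $p$ and $\Theta$ may depend on $n$.

### Theorem 3.5

*Let $n\to\infty$ and $p/n\to\gamma\in[0,1)$. Suppose that $\sup_\Sigma D(\Sigma,0)=o(n)$, which is automatic if $\gamma=0$.*

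*(i) If $\Theta$ is star-shaped and has more than one point, then*

$$\inf_\delta\sup_\Sigma\frac{\sup_{\theta\in\Theta}R(\delta,\theta,\Sigma)}{B_\kappa(\Sigma)+1/n}\longrightarrow1 .$$

*(ii) If $\Theta$ is a nonzero cone containing $0$, then*

$$\inf_\delta\sup_\Sigma\frac{\sup_{\theta\in\Theta}R(\delta,\theta,\Sigma)}{B_1(\Sigma)}\longrightarrow\frac1{1-\gamma}.$$

**Proof:** Fix $0<\varepsilon<1-\gamma$. By Theorem 3.3 with $\rho=0$, and by (3.14), the upper limit in (i) is at most $(1+\varepsilon)^2$.

For the lower limit, note that $\Theta$ contains a segment. The minimax risk on a segment tends to 1 as its length grows, so we can choose $\Sigma_0$ small enough that $B_1(\Sigma_0)\ge1/2$.

Let $\tau$ correspond to $\varepsilon$ in Theorem 3.1. Apply Theorem 3.4 with $\rho=0$ and with $\tau/2$ in place of $\varepsilon$. By (3.14), every estimator has maximal risk on $\Theta\times\mathcal N$ at least

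$$(1-\varepsilon)^2B_\kappa(\Sigma_0)-o(1).$$

For $\Sigma\in\mathcal N$, the matrix $\Sigma_0^{-1}$ is $(\tau,0)$-close to $\Sigma^{-1}$. Corollary 3.2 and (3.14) then give $B_\kappa(\Sigma)\le(1+\varepsilon)^3B_\kappa(\Sigma_0)$. Letting $\varepsilon\to0$ proves (i).

Part (ii) follows from $B_\kappa=\kappa B_1$ and $B_1\ge1$. ∎

### Example 3.6

Let $\Theta$ be a union of $N$ nonzero subspaces of dimension at most $q$. Then $\Theta-\Theta$ lies in a union of $N^2$ subspaces of dimension at most $2q$. Gaussian concentration gives, for every $\Sigma$,

$$D(\Sigma,0)\le\big(\sqrt{2q}+2\sqrt{\log N}\big)^2\le4q+8\log N .$$

Theorem 3.5(ii) therefore applies whenever $q+\log N=o(n)$. Under this condition it covers sparse expansions in an arbitrary dictionary and piecewise constant signals with unknown change points.

In particular, take the $s$-sparse vectors, with $s\to\infty$ and $s/p\to0$. Then $B_1(I)\sim2s\log(p/s)$ (Donoho et al., 1992). Let $\Sigma$ range over the matrices satisfying

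$$\big|d^\top\Sigma^{-1}d-\|d\|^2\big|\le\tau\|d\|^2\quad\text{for all }2s\text{-sparse }d.$$

By Corollary 3.2 and Theorems 3.3 and 3.4, the minimax risk over these pairs $(\theta,\Sigma)$ is

$$(1+o(1))\,\frac{2s\log(p/s)}{1-\gamma},$$

where first $n\to\infty$ with $p/n\to\gamma<1$, and then $\tau\to0$.

### Example 3.7

A positive resolution $\rho$ is useful for sets with interior points. Let $\Theta=\{\theta:\sum_jj^2\theta_j^2\le n\}$ and $p/n\to\gamma\in(0,1)$. Take $\rho^2=n^{1/3}$ and $q=\lceil n^{1/3}\rceil$. Separating the first $q$ coordinates gives

$$\sqrt{D(I,\rho)}\le\sqrt q+\rho^{-1}\Big(4n\sum_{j>q}j^{-2}\Big)^{1/2}=O(n^{1/6}).$$

By Pinsker (1980), $B_t(I)$ is asymptotic to a constant times $t^{2/3}n^{1/3}$. So $\rho^2=O(B_1(I))$, and both (3.7) and (3.10) apply at the identity matrix. Their right sides, divided by $B_1(I)$, tend to $(1-\gamma)^{-2/3}$ when $n\to\infty$ and then $\varepsilon\to0$.

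### Remark 3.8

- Theorems 3.3 and 3.4 remain true if all risks, including those in (1.2), are divided by a weight $\omega(\theta)\in[1,\infty)$. Lemma 2.2 then gives $B_t=\sup_\pi r_t(\pi,\Sigma^{-1})/\pi(\omega)$, and the proofs carry over with this factor. The theorems thus apply to whole risk functions and not only to their maxima.
- Step 1 of Theorem 3.3 does not use the Wishart law. If $(1-\tau/2)M\preceq\Sigma^{-1}\preceq(1+\tau/2)M$, then (3.8) and (3.9) hold with $\kappa=1$ and $\rho=0$, for every $\Theta$. In a one-way layout with $p$ unequal variances, the inverse sample variances satisfy this condition with probability tending to one when $n/\log(2p)\to\infty$.

We finally return to the ball of the Introduction. When $\gamma>0$, its effective dimension is of order $n$, and no fixed inflation of the noise accounts for the cost of an unknown covariance matrix.

### Proposition 3.9

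*Let $n\to\infty$, $p/n\to\gamma\in(0,1)$ and $0<c<\gamma/128$. Let $\Theta=\{\theta:\|\theta\|^2\le cp\}$. For a unit vector $u$, put $\Sigma_u^{-1}=I+\lambda uu^\top$, where $\lambda=\gamma/8$. Then $B_t(\Sigma_u)\le cp+t$ for all $t$ and $u$, whereas*

$$\liminf_{n\to\infty}\ \inf_\delta\sup_u\sup_{\theta\in\Theta}\frac{R(\delta,\theta,\Sigma_u)}p\ge c\Big(1+\frac\gamma{16}-8c\Big)>c .$$

**Proof:** When $u$ is known, the estimator $uu^\top Y$ has risk $t+\|(I-uu^\top)\theta\|^2$. This gives the first claim.

For the second, take $u$ uniform on the sphere and $\theta=\sqrt{cp}\,u$. Write $\delta=\|\delta\|\hat u$, with $\hat u$ a unit vector. Dropping the term $\lambda(u^\top\delta)^2$ and minimizing over $\|\delta\|$ gives

$$\|\delta-\theta\|^2_{\Sigma_u^{-1}}\ge cp\big(1+\lambda-4(u^\top\hat u)^2\big).$$

Let $P_0$ be the law of the data when $\theta=0$ and $\Sigma=I$. Given $u$, the Kullback-Leibler divergence of the law of the data from $P_0$ is

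$$\frac{cp}2+\frac{n+1}2\Big(\log(1+\lambda)-\frac\lambda{1+\lambda}\Big)\le\frac{cp}2+\frac{(n+1)\lambda^2}4 .$$

If the data had law $P_0$ and were independent of $u$, comparison with normal moments would give $Ee^{p(u^\top\hat u)^2/4}\le\sqrt2$. The entropy inequality therefore yields

$$\frac p4E(u^\top\hat u)^2\le\frac{cp}2+\frac{(n+1)\lambda^2}4+\log\sqrt2 .$$

The lower limit in the statement is thus at least $c(1+\lambda-8c-4\lambda^2/\gamma)$, which is the announced value. ∎

## Numerical Illustration

The table compares Rao's factor (1.1) with the limiting ratios to the known-covariance minimax risk obtained above. The entries are computed from the formulas, not simulated.

| $p/n$ | 0.25 | 0.50 | 0.75 |
|---|---|---|---|
| Subspace, formula (1.1), $q=5$, $n=1000$ | 1.325 | 1.982 | 3.933 |
| Cones of Theorem 3.5(ii) | 1.333 | 2.000 | 4.000 |
| Ellipsoid of Example 3.7 | 1.211 | 1.587 | 2.520 |

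## Conclusion

For a scalar variance, Hamdaoui and Mezouar (2017) recovered the known-variance limit $c/(1+c)$ whatever the relative growth of $n$ and $p$. With a completely unknown covariance matrix, the relative growth matters. When $p/n\to\gamma<1$ and the effective dimension of the constraint is $o(n)$, the cost is a multiplication of the noise covariance by $n/(n-p)$, in the sense of Theorems 3.3 and 3.4. If $\gamma=0$, this covers every set. If $\gamma>0$, Proposition 3.9 shows that a restriction on the set is necessary.

The estimator of Theorem 3.3 is obtained through the minimax theorem, and we make no claim about its computation. It would be of interest to determine the exact cost for sets of effective dimension proportional to $n$, and to treat elliptically symmetric errors.

## References

Bandyopadhyay, R. and M. Ghosh, 2026. Asymptotic minimax estimation of sparse normal means with unknown variances. arXiv:2607.29498.

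Baraud, Y., C. Giraud and S. Huet, 2014. Estimator selection in the Gaussian setting. Ann. Inst. H. Poincaré Probab. Statist., 50: 1092-1119.

Benmansour, D. and A. Hamdaoui, 2011. Limit of the ratio of risks of James-Stein estimators with unknown variance. Far East J. Theor. Stat., 36: 31-53.

Casella, G. and J.T. Hwang, 1982. Limit expressions for the risk of James-Stein estimators. Canad. J. Statist., 10: 305-309.

Catoni, O., 2004. Statistical Learning Theory and Stochastic Optimization. Springer.

Chatterjee, S., 2005. An error bound in the Sudakov-Fernique inequality. arXiv:math/0510424.

Chételat, D. and M.T. Wells, 2012. Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. Ann. Statist., 40: 3137-3160.

Dai, D., P. Rigollet and T. Zhang, 2012. Deviation optimal learning using greedy Q-aggregation. Ann. Statist., 40: 1878-1905.

Donoho, D.L., I.M. Johnstone, J.C. Hoch and A.S. Stern, 1992. Maximum entropy and the nearly black object. J. Roy. Statist. Soc. B, 54: 41-81.

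Giraud, C., S. Huet and N. Verzelen, 2012. High-dimensional regression with unknown variance. Statist. Sci., 27: 500-518.

Hamdaoui, A. and N. Mezouar, 2017. Risks ratios of shrinkage estimators for the multivariate normal mean. J. Math. Stat., 13: 77-87.

James, W. and C. Stein, 1961. Estimation with quadratic loss. Proc. Fourth Berkeley Symp., 1: 361-379.

Leung, G. and A.R. Barron, 2006. Information theory and mixing least-squares regressions. IEEE Trans. Inform. Theory, 52: 3396-3410.

Mourtada, J., 2022. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. Ann. Statist., 50: 2157-2178.

Nemirovski, A., 2000. Topics in non-parametric statistics. Lecture Notes in Math., 1738: 85-277.

Neykov, M., 2022. On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

Pinsker, M.S., 1980. Optimal filtering of square-integrable signals in Gaussian noise. Probl. Inform. Transm., 16: 120-133.

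Rao, C.R., 1967. Least squares theory using an estimated dispersion matrix and its application to measurement of signals. Proc. Fifth Berkeley Symp., 1: 355-372.

Reed, I.S., J.D. Mallett and L.E. Brennan, 1974. Rapid convergence rate in adaptive arrays. IEEE Trans. Aerosp. Electron. Syst., 10: 853-863.

Schechtman, G., 2006. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. Adv. Math., 200: 125-135.

Stein, C., 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. Proc. Third Berkeley Symp., 1: 197-206.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.
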